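# RECIPROCITY DECIDES WHICH SPLITTING METHODS AVOID STRICT SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which splitting methods avoid strict saddle points of sums of weakly convex functions. We consider constant-coefficient methods that solve convex problems with one proximal or gradient evaluation of each term per iteration, with any number of terms and any amount of memory. Stepsizes may depend on the moduli of weak convexity and on the Lipschitz constants of the evaluated gradients. Such a method almost surely avoids strict saddles if and only if it has at most one proximal step or its transfer matrix satisfies an algebraic identity, which we call reciprocity. Douglas-Rachford splitting, its extensions on trees, and the Condat-Vũ method are reciprocal. The Davis-Yin, Ryu and Malitsky-Tam methods are not. For each of these three, however small the stepsize, there is a quadratic problem on which every initial point is attracted linearly to a strict saddle.

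**Keywords.** Frugal splitting, Douglas-Rachford splitting, weak convexity, strict saddle, transfer matrix, gyroscopic stabilization

**Mathematics Subject Classification.** 65K05, 65K10, 90C26, 90C30

## 1. Introduction and Motivation

We study the minimization of a finite sum

$$\min_{x\in\mathbb R^d}\ \varphi(x)=f_1(x)+\dots+f_n(x),\tag{1}$$

whose terms are weakly convex and may be nonsmooth or extended-valued. A splitting method accesses each term separately, through its proximal operator or its gradient. The prototype is the Douglas-Rachford (DR) method for $n=2$. Its many relatives [Con13; Vu13; DY17; Ryu20; MT23; BCN24] have very similar guarantees on convex problems.

Without convexity, one also needs to know whether a limit can be a saddle point. Randomly initialized gradient descent avoids strict saddles [Lee+19]. For smooth problems, so do forward-backward and DR splitting [LY19] and a gradient version of ADMM [HLR18]. Davis and Drusvyatskiy [DD22] brought this theory to nonsmooth functions through active manifolds. Atenas then treated damped DR with one smooth term [Ate24], and damped Davis-Yin splitting with two smooth terms [Ate25]. These results concern individual methods and allow at most one nonsmooth term. With several nonsmooth terms, the recent convergence results [AS26; Lin+26] address first-order stationarity.

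The concluding section of [Ate24] asks which other first-order and proximal methods avoid saddles. We answer this for *frugal* methods, those that evaluate each term once per iteration. Such a method has an $n\times n$ rational transfer matrix $G$, and we call it *reciprocal* if

$$G_{ij}G_{jk}G_{ki}=G_{ji}G_{kj}G_{ik}\qquad\text{for all }i,j,k.\tag{2}$$

For methods that solve convex problems, we prove the following.

- If at most one term is nonsmooth, every method avoids strict saddles at small stepsizes (Theorem 1).
- A reciprocal method does so with any number of nonsmooth terms, under an explicit stepsize bound (Theorem 2).
- Every nonreciprocal method with at least two proximal steps has globally attracting strict saddles, at arbitrarily small stepsizes and with any damping (Theorem 3).

Thus avoidance can be decided by checking (2), with no merit function. Convex convergence and a small stepsize do not suffice.

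Several ingredients are borrowed. Writing algorithms as linear feedback systems follows [LRP16; Upa+25], and frugal methods were formalized in [Ryu20; MT23; MBG24]. Identity (2) has the form of Kolmogorov's cycle criterion [Kel79]. Locating an unstable eigenvalue by continuation along the real axis comes from [DD22; Ate24]. Our counterexamples imitate gyroscopic stabilization with indefinite damping, a phenomenon known in mechanics [Kir13].

Section 2 collects background, and Section 3 introduces the methods and their transfer matrices. Section 4 proves the instability results, including one for inexact subproblems. Section 5 constructs attracting saddles, states the classification, and applies it.

## 2. Background material

We write $\delta_T$ for the indicator of a set $T$, $\mathbf 1$ for the vector of ones, and $r(M)$ for the spectral radius of $M$. Scalar matrices act blockwise on tuples of vectors in $\mathbb R^d$.

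### 2.1. Weak convexity and strict saddles

Let $h$ be proper, lsc and $\rho$-weakly convex, meaning that $h+\frac\rho2\|\cdot\|^2$ is convex. For $0<t<1/\rho$, the map $\operatorname{prox}_{th}$ is $(1-t\rho)^{-1}$-Lipschitz and is the gradient of a convex function. Moreover, $(x,u)\mapsto x+tu$ is a bi-Lipschitz bijection from $\operatorname{gph}\partial h$ onto $\mathbb R^d$; see [RW09, Chapter 12].

Hence $\operatorname{gph}\partial h$ is a $C^1$ manifold near $(\bar x,\bar u)$ exactly when $\operatorname{prox}_{th}$ is $C^1$ near $\bar x+t\bar u$. In that case the Jacobian is $(I+tH)^{-1}\oplus0$ on $T\oplus T^\perp$, for a subspace $T$ and a symmetric operator $H\succeq-\rho I$ on $T$. The tangent space to the graph is

$$\{(x,u):x\in T,\ u\in Hx+T^\perp\},$$

so $(T,H)$ does not depend on $t$. This space is the subdifferential graph of the *generalized quadratic* $\frac12\langle H\cdot,\cdot\rangle+\delta_T$.

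A *critical pair* of (1) is a pair $(\bar x,\bar u)$ with $\bar u_i\in\partial f_i(\bar x)$ and $\sum_i\bar u_i=0$. It is *regular* if each $\operatorname{gph}\partial f_i$ is a $C^1$ manifold near $(\bar x,\bar u_i)$. Given the associated $(T_i,H_i)$, the *reduced Hessian* $\bar H$ is the form $\sum_i\langle H_iw,w\rangle$ on $\bigcap_iT_i$. A *strict saddle* is a regular critical pair whose reduced Hessian has a negative eigenvalue.

For $C^2$ terms this is the usual notion. If $f_i-\langle\bar u_i,\cdot\rangle$ has a $C^2$ active manifold at $\bar x$, its proximal map is locally $C^1$, with $T_i$ the tangent space and $H_i$ the Hessian along the manifold [DD22, Theorem 3.1 and its proof]. Our definition therefore includes the active strict saddles of [DD22; Ate24]. It also describes all nonminimizing critical pairs of generic semialgebraic problems, as the following result in the spirit of [DIL16] shows.

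**Proposition 1** (Generic strict saddle property). *Let $f_1,\dots,f_n$ be proper, lsc, weakly convex and semialgebraic. For $v\in(\mathbb R^d)^n$, consider the problem with terms $f_1-\langle v_1,\cdot\rangle$ and $f_i(\cdot+v_i)$, $i\ge2$. For almost every $v$, each critical pair $(\bar x,\bar u)$ is regular, and either it is a strict saddle or $\bar x$ is a strict local minimizer.*

### 2.2. Unstable fixed points

We call a fixed point of a map $S$ *unstable* if $S$ is $C^1$ near it and the Jacobian there has an eigenvalue with real part greater than one. This property passes to the damped maps $S_\alpha=(1-\alpha)I+\alpha S$, $\alpha\in(0,1]$.

**Proposition 2** (Global escape). *Let $S$ be a Lipschitz self-map of a Euclidean space. For all $\alpha\in(0,1]$ outside a countable set bounded away from zero, the initial points whose $S_\alpha$-orbits converge to unstable fixed points of $S$ form a Lebesgue null set.*

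This is the argument of [Lee+19], with a generic parameter replacing invertibility as in [MB25]. Both propositions are proved in the appendices.

## 3. Splitting methods and their transfer matrices

### 3.1. Frugal splitting methods

A frugal method with $m$ stored vectors $z\in(\mathbb R^d)^m$ and stepsize $\gamma>0$ has the form

$$x^k=Cz^k-\gamma Du^k,\qquad u_i^k\in\partial f_i(x_i^k),\qquad z^{k+1}=Az^k-\gamma Bu^k.\tag{3}$$

Here $A,B,C,D$ are fixed real matrices, and $D\in\mathbb R^{n\times n}$ is lower triangular with diagonal entries $\tau_i\ge0$. The pairs $(x_i^k,u_i^k)$ are computed in turn. An index in $P=\{i:\tau_i>0\}$ requires one evaluation of $\operatorname{prox}_{\gamma\tau_if_i}$. An index in $F=\{i:\tau_i=0\}$ requires one gradient. We write $z^{k+1}=S(z^k)$. In proofs we freely relabel the terms, without changing their order of evaluation.

**Assumption 1** (Problem). *Each $f_i$ is proper, lsc and $\rho$-weakly convex, and $\gamma\rho\tau_i<1$. For $i\in F$, the function $f_i$ has an $L$-Lipschitz gradient.*

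Under this assumption, $z^k$ determines $(x^k,u^k)$ and $S$ is Lipschitz.

**Assumption 2** (Method).

1. *The map $(z,u)\mapsto(Cz-Du,u)$ is a bijection from $\{(z,u)\in\mathbb R^m\times\mathbb R^n:z=Az-Bu\}$ onto $\mathbb R\mathbf 1\times\mathbf 1^\perp$.*
2. *There is $L_0>0$ such that $\{z^k\}$ converges from every initial point whenever all terms are convex, $\gamma L\le L_0$, and a critical pair exists.*

Both assumptions are in force from now on. Item 1 says that fixed points of $S$ correspond bijectively to critical pairs. By the chain rule, the Jacobian of $S$ at the fixed point of a regular pair is the iteration matrix for the generalized quadratics $(T_i,H_i)$.

We use item 2 only for convex generalized quadratics, where it has the following consequence.

> **(C)** All eigenvalues of $S$ other than $1$ lie in the open unit disc. The eigenvalue $1$, if present, is semisimple, and its multiplicity is the dimension of the space of critical pairs.

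### 3.2. The transfer matrix

Absorb $\gamma$ into the functions, so that $\gamma=1$, and define

$$G(\mu)=D+C(\mu I-A)^{-1}B.$$

Throughout, $\nu=\mu-1$.

**Lemma 1** (Eigenvalues). *Let the $f_i$ be generalized quadratics, and let $\mu\notin\operatorname{spec}A$. Suppose that a nonzero pair $(x,u)$ satisfies $x=-G(\mu)u$ and $u_i\in\partial f_i(x_i)$ for all $i$, with the linear relations complexified if necessary. Then $\mu$ is an eigenvalue of $S$.*

*Proof.* The vector $z=-(\mu I-A)^{-1}Bu$ satisfies $x=Cz-Du$ and $Az-Bu=\mu z$. It is nonzero because it determines $(x,u)$ linearly. □

**Lemma 2** (Expansion at one). *The matrix $G$ has no pole with $|\mu|>1$. There are $c>0$ and $b,b'\in\mathbb R^n$ such that*

$$G_{ij}=c/\nu+b_i+b'_j+O(\nu).\tag{4}$$

*For every nonempty $E\subseteq P$, the principal submatrix $G_{EE}$ satisfies $G_{EE}^{-1}=O(1/\nu)$.*

*Proof.* Take $d=1$. When all terms vanish, $S=A$. By (C), the eigenvalue $1$ of $A$ is simple and the others lie in the open unit disc. Thus $(\mu I-A)^{-1}=\Pi/\nu+Z(\nu)$, where $\Pi$ is the spectral projector and $Z$ is analytic at zero.

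By Assumption 2(1), $\Pi B$ has kernel $\mathbf 1^\perp$, and $C$ maps the range of $\Pi$ onto $\mathbb R\mathbf 1$. Hence $C\Pi B=c\mathbf 1\mathbf 1^\top$ with $c\ne0$. For $u\in\mathbf 1^\perp$, the vector $z=-Z(0)Bu$ solves $z=Az-Bu$. Therefore $D+CZ(0)B$ maps $\mathbf 1^\perp$ into $\mathbb R\mathbf 1$, which gives (4).

If $c<0$, then $t=-1/G_{11}$ is small and positive for small $\nu>0$. By Lemma 1, the problem whose only nonzero term is $f_1=tx^2/2$ has the eigenvalue $1+\nu$, contradicting (C).

Finally, $A_E=A-B_ED_{EE}^{-1}C_E$ is the iteration matrix when $f_i=\delta_{\{0\}}$ for $i\in E$ and the other terms vanish. By (C), its resolvent is $O(1/\nu)$. The last claim follows from

$$G_{EE}^{-1}=D_{EE}^{-1}-D_{EE}^{-1}C_E(\mu I-A_E)^{-1}B_ED_{EE}^{-1}.\qquad\square$$

Replacing the original $(B,D,f_i)$ by $(B/c,D/c,c\gamma f_i)$, **we assume $\gamma=c=1$ in the remaining proofs**. This multiplies $\rho$ and $L$ by $c\gamma$.

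We now eliminate all terms but the first. For $i,j\ge2$, expansion (4) gives

$$y:=\frac1{G_{11}}=\nu+O(\nu^2),\qquad g_j:=\frac{G_{1j}}{G_{11}}=1+O(\nu),\qquad h_i:=\frac{G_{i1}}{G_{11}}=1+O(\nu),$$

$$R_{ij}:=G_{ij}-\frac{G_{i1}G_{1j}}{G_{11}}=O(\nu).$$

The system $x=-Gu$ is equivalent to

$$u_1=-yx_1-\sum_{j\ge2}g_ju_j,\qquad x_i=h_ix_1-\sum_{j\ge2}R_{ij}u_j\quad(i\ge2).$$

Suppose that $u_j=K_jx_j$ for $j\ge2$, where $K=\operatorname{diag}(K_2,\dots,K_n)$ has norm at most one. For small $|\nu|$, each $x_1$ extends to a unique solution, and $u_1=-Y(\nu)x_1$ with

$$Y=yI+g^\top K(I+RK)^{-1}h=\nu I+\sum_{j\ge2}K_j+O\big(|\nu|^2+|\nu|\,\|K\|\big).\tag{5}$$

The function $Y$ is analytic on a disc around zero. The radius of this disc and the constant in (5) depend only on the method.

### 3.3. Reciprocal methods

Let $(1,\mu_*)$ be the largest interval with left endpoint $1$ on which all off-diagonal entries of $G$ are positive. By (4), $1<\mu_*\le\infty$.

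Suppose that (2) holds. On this interval, define a diagonal matrix by $\Delta_1=1$ and $\Delta_i=(G_{1i}/G_{i1})^{1/2}$. Then

$$\widehat G:=\Delta G\Delta^{-1}$$

is symmetric, with off-diagonal entries $(G_{ij}G_{ji})^{1/2}$.

**Lemma 3** (Lower bound). *For a reciprocal method, there is $c_0>0$ such that, for all small $\nu>0$ and all $u\in(\mathbb R^d)^n$,*

$$\langle\widehat Gu,u\rangle\ge\frac1{c_0\nu}\Big\|\sum_iu_i\Big\|^2-c_0\nu\|u_F\|^2.\tag{6}$$

*Proof.* It suffices to take $d=1$. The symbols $c_1,c_2,\dots$ denote positive constants. By (4), $\widehat G=vv^\top/\nu+O(\nu)$ with $v=\mathbf 1+\nu(b+b')/2$. Consequently,

$$\langle\widehat Gu,u\rangle\ge(\mathbf 1^\top u)^2/(2\nu)-c_1\nu\|u\|^2.\tag{7}$$

This proves the claim if $P=\emptyset$, so assume $P\neq\emptyset$.

If $\widehat G_{PP}$ had a negative eigenvalue $-1/t$, so would $G_{PP}$. Taking $f_i=tx^2/2$ on $P$ and $f_i=0$ on $F$, Lemma 1 would then contradict (C). Thus $\widehat G_{PP}\succeq0$. Since $\Delta\to I$, Lemma 2 improves this to $\widehat G_{PP}\succeq c_2\nu I$.

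Write $u=u'+u''$ with $u'$ supported on $P$, $v^\top u''=0$ and $\|u''\|=O(\|u_F\|)$. Then $\|\widehat Gu''\|=O(\nu\|u_F\|)$, and

$$\langle\widehat Gu,u\rangle\ge c_2\nu\|u'\|^2-c_3\nu\big(\|u'\|\|u_F\|+\|u_F\|^2\big)\ge c_4\nu\|u\|^2-c_5\nu\|u_F\|^2.$$

A fixed convex combination of this inequality and (7) cancels the terms in $\|u\|^2$ and yields (6). □

## 4. Instability of strict saddle points

### 4.1. One nonsmooth term

Our first result shows that, in the setting of the earlier literature, the choice of method is irrelevant at small stepsizes.

**Theorem 1** (Instability with one nonsmooth term). *For every method there is $\varepsilon_0>0$ with the following property. If all terms but at most one have $L$-Lipschitz gradients and $\gamma\max\{\rho,L\}\le\varepsilon_0$, then the fixed point of every strict saddle is unstable.*

*Proof.* Let $f_1$ be the exceptional term, and suppose $\rho,L\le\varepsilon\le1$ after normalization. For $j\ge2$ we have $T_j=\mathbb R^d$ and $\|H_j\|\le\varepsilon$. Apply (5) with $K_j=H_j$ and compress to $T_1$. By Lemma 1, it suffices to find a small $\nu$ with $\operatorname{Re}\nu>0$ at which $M_1(\nu)$ is singular, where

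$$M_t(\nu)=\bar H+\nu\big(I+tN(\nu)\big),\qquad t\in[0,1],$$

and $N$ is the analytic remainder from (5), so that $\|N(\nu)\|=O(|\nu|+\varepsilon)$. Choose $r_1$ and then $\varepsilon$, depending only on the method, such that $\|N\|\le\frac12$ on $|\nu|\le r_1$ and $2n\varepsilon<r_1$.

If $M_t(\nu)\xi=0$ with $\|\xi\|=1$ and $|\nu|\le r_1$, then

$$\nu\,(1+t\,\xi^*N\xi)=-\xi^*\bar H\xi\in(-\infty,n\varepsilon].$$

The factor in parentheses has real part at least $\frac12$. Hence any such $\nu\ne0$ with $\operatorname{Re}\nu\ge0$ satisfies $\operatorname{Re}\nu>0$ and $|\nu|\le2n\varepsilon<r_1$.

Near zero, the block of $M_t$ on the range of $\bar H$ is invertible. Its Schur complement on $\ker\bar H$ is $\nu(I+tN_{00}+O(\nu))$, with $\|N_{00}\|\le\frac12$. So $M_t(\nu)$ is invertible for $0<|\nu|\le r_2$, for some $r_2\in(0,r_1)$ independent of $t$.

Thus $\det M_t$ never vanishes on the boundary of $\{r_2<|\nu|<r_1,\ \operatorname{Re}\nu>0\}$. This region contains the zero $-\lambda_{\min}(\bar H)$ of $\det M_0$. By the argument principle, it contains a zero of $\det M_1$. □

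### 4.2. Any number of nonsmooth terms

For a reciprocal method, real eigenvalues can be detected by a symmetric form. No upper bound on curvature then enters the stepsize.

**Theorem 2** (Instability for reciprocal methods). *Suppose that the method is reciprocal and that*

$$\gamma\rho\;r\big(G(\mu_0)\big)<1\quad\text{for some }\mu_0\in(1,\mu_*).\tag{8}$$

*Then the Jacobian of $S$ at the fixed point of any strict saddle has a real eigenvalue greater than one. If $\mu_*=\infty$, condition (8) holds for every stepsize allowed by Assumption 1.*

*Proof.* For $\mu\in(1,\mu_*)$, define on $(\prod_iT_i)\times(\mathbb R^d)^n$ the quadratic form

$$q_\mu(x,u)=\sum_i\langle H_ix_i,x_i\rangle-2\langle x,u\rangle-\langle\widehat G(\mu)u,u\rangle.$$

A vector in its kernel satisfies $u_i\in H_ix_i+T_i^\perp$ and $x=-\widehat Gu$. Lemma 1, applied to $(\Delta^{-1}x,\Delta^{-1}u)$, shows that $\mu$ is an eigenvalue of the Jacobian whenever $q_\mu$ is degenerate. We show that the $(nd+1)$-th smallest eigenvalue of $q_\mu$ is nonpositive near $\mu=1$ and positive at $\mu_0$. By continuity, it then vanishes at some $\mu>1$.

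Choose a unit vector $w\in\bigcap_iT_i$ with $\sum_i\langle H_iw,w\rangle=-\kappa<0$. For small $\nu>0$, put $\eta=c_0\nu$. Consider the subspace of dimension $nd+1$ parametrized by $t\in\mathbb R$ and $u\in(\mathbb R^d)^n$ through

$$x_i=tw\quad(i\in P),\qquad x_i=tw+\eta u_i\quad(i\in F).$$

Write $s=\sum_iu_i$. If $\eta L\le\frac12$, inequality (6) gives, on this subspace,

$$
\begin{aligned}
q_\mu&\le-\kappa t^2-2t\langle w,s\rangle-\frac{\|s\|^2}\eta+\sum_{i\in F}\Big(2\eta L|t|\,\|u_i\|-\frac\eta2\|u_i\|^2\Big)\\
&\le\big(-\kappa+\eta(1+2nL^2)\big)t^2.
\end{aligned}
$$

This is nonpositive when $\nu$ is small.

By (8) and the symmetry of $\widehat G$, there is $\theta>\rho$ with $\theta\|\widehat G(\mu_0)\|\le1$. On the subspace $u=-\theta x$, which has codimension $nd$, we have $q_{\mu_0}\ge(\theta-\rho)\|x\|^2$. The two claims now follow from the Courant-Fischer theorem.

Finally, $r(G(\mu))\to r(D)=\max_i\tau_i$ as $\mu\to\infty$, which proves the last assertion. □

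### 4.3. Inexact subproblems

The same argument covers a standard implementation with inner iterations, giving a partial answer to another question in [Ate24].

Suppose that some terms with $i\in P$ are $C^2$ with $L$-Lipschitz gradients. For these terms, replace the evaluation $x_i=\operatorname{prox}_{\gamma\tau_if_i}(v_i)$ by $N\ge1$ gradient steps on $\gamma\tau_if_i+\frac12\|\cdot-v_i\|^2$. Use a step length $0<\beta<(1+\gamma\tau_iL)^{-1}$, start from the previous value of $x_i$, and set $u_i=(v_i-x_i)/(\gamma\tau_i)$. The previous values become part of the state.

**Corollary 1** (Warm-started inner iterations). *Under the hypotheses of Theorem 2, the fixed points of the inexact method correspond to critical pairs, and those of strict saddles are unstable.*

*Proof.* The inner step is a contraction, so the exact proximal point is the only fixed point of its $N$-th power. This gives the correspondence.

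Put $W=(I-\beta(I+\tau_iH_i))^N$, so that $0\prec W\prec I$. The linearized inner loop is $x_i=Wx_i^{\rm old}+(I-W)(I+\tau_iH_i)^{-1}v_i$. With $x_i^{\rm old}=x_i/\mu$, it becomes $u_i=H_i(\mu)x_i$, where

$$H_i(\mu)=H_i+\tau_i^{-1}(1-\mu^{-1})(I+\tau_iH_i)(I-W)^{-1}W.$$

This matrix is symmetric and continuous in $\mu>1$. It dominates $H_i$ and equals $H_i+O(\nu)$. Lemma 1 and both estimates in the proof of Theorem 2 therefore hold with $H_i(\mu)$ in place of $H_i$, up to a harmless term $O(\nu)t^2$ in the first estimate. □

## 5. Saddle point avoidance of splitting methods

### 5.1. Attracting strict saddles

We now show that any failure of (2), however slight, can be used to stabilize a saddle.

**Theorem 3** (Stabilization of strict saddles). *Suppose that $|P|\ge2$ and the method is not reciprocal. There is $d_0$, depending only on the method, with the following property. For any $\gamma,\rho,L>0$ with $\gamma\rho\max_i\tau_i<1$, there are quadratic forms $f_1,\dots,f_n$ on some $\mathbb R^d$, $d\le d_0$, such that:*

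1. *Assumption 1 holds, and all terms but one are convex;*
2. *the origin is a strict saddle of $\varphi$;*
3. *$r(S_\alpha)<1$ for every $\alpha\in(0,1]$.*

*In particular, the iterates converge linearly to the saddle from every initial point.*

*Proof.* Relabel so that $1,2\in P$, and let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. We first build a planar problem whose response has an antisymmetric part. We then cancel the symmetric part to high order, so that the antisymmetric part governs stability.

*Step 1: an antisymmetric response.* No entry of $G$ vanishes identically. If (2) held for all triples containing $1$, we would have $G_{ij}/G_{ji}=(G_{1j}/G_{j1})/(G_{1i}/G_{i1})$, and (2) would hold for all triples. Hence there are distinct $i,j\ne1$ such that

$$\omega:=g_iR_{ij}h_j-g_jR_{ji}h_i=\frac{G_{1i}G_{ij}G_{j1}-G_{1j}G_{ji}G_{i1}}{G_{11}^2}\not\equiv0.$$

Let $k_0$ be the order of its zero at $\nu=0$.

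Choose noncommuting positive definite $2\times2$ matrices $K_i,K_j$, and set the other $K_l$ to zero. Formula (5), applied to $\theta K$, is analytic in $(\theta,\nu)$ and gives

$$Y-Y^\top=-\theta^2\omega(\nu)(K_iK_j-K_jK_i)+O(\theta^3).$$

For small $\theta>0$, the coefficient of $\nu^{k_0}$ is nonzero. Fix such a $\theta$ and absorb it into $K$, with $\|K\|\le\min\{1,L,L_0\}$.

The planar problem with terms $\frac12\langle K_l\cdot,\cdot\rangle$ is convex and has zero as its only critical pair. By (C), its iteration matrix $S_K$ satisfies $r(S_K)<1$.

The matrix $Y(0)=K_i+K_j$ is symmetric and invertible. For $2\times2$ matrices, $Y^{-1}-Y^{-\top}=-(Y-Y^\top)/\det Y$. Also, $X+JXJ^\top=(\operatorname{tr}X)I$ for symmetric $X$. It follows that

$$Y^{-1}+JY^{-1}J^\top=\sigma(\nu)I+\chi(\nu)J,\qquad\chi(\nu)=\chi_0\nu^\ell+O(\nu^{\ell+1}),\tag{9}$$

with $\sigma,\chi$ analytic, $\chi_0\ne0$ and $1\le\ell\le k_0$.

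*Step 2: an adjustable scalar response.* Put $\tilde y=G_{11}-G_{12}G_{21}/G_{22}$. If $x=-Gu$, $x_2=0$ and $u_l=0$ for $l\ge3$, then $x_1=-\tilde yu_1$. We claim that

$$\tilde y=\tilde c\,\nu+O(\nu^2)\quad\text{with }\tilde c>0.$$

Indeed, $\tilde y=O(\nu)$ by (4), and $1/\tilde y=O(1/\nu)$ by Lemma 2 with $E=\{1,2\}$. If $\tilde y=-t<0$ at some small $\nu>0$, the problem with nonzero terms $f_1=x^2/(2t)$ and $f_2=\delta_{\{0\}}$ would violate (C).

Define $a^*=(a^*_0,\dots,a^*_\ell)$ by the partial fraction expansion

$$\frac{s^{\ell+1}}{(s+1)\cdots(s+\ell)}=s+a^*_0+\sum_{k=1}^\ell\frac{a^*_k}{s+k}.$$

The residues $a_1^*,\dots,a_\ell^*$ are nonzero. Partition $\{1,\dots,\ell\}$ into $I_-$ and $I_+$ according to their signs. For $a$ near $a^*$ and $\varepsilon>0$, define a quadratic form in the scalars $w,w_1,\dots,w_\ell$ by

$$\psi_a=\frac{\varepsilon a_0}2w^2+\sum_{k\in I_-}\varepsilon\Big(\frac k2w_k^2+\sqrt{|a_k|}\,ww_k\Big)+\sum_{k\in I_+}\frac{\big(w_k-\varepsilon\sqrt{\tilde ca_k}\,w\big)^2}{2\varepsilon\tilde ck}.$$

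We shall put $\psi_a$ in $f_1$, and the constraints $w_k=0$, $k\in I_+$, in $f_2$. No other term will involve these variables.

Let $w,w_k$ denote coordinates of $x_1$. For the coordinate $w_k$, the equations of Lemma 1 reduce to

$$\frac{\partial\psi_a}{\partial w_k}=-yw_k\quad(k\in I_-),\qquad w_k=-\tilde y\,\frac{\partial\psi_a}{\partial w_k}\quad(k\in I_+).$$

For small $|\nu|$ they determine $w_k$ from $w$. Substitution gives $yw+\partial\psi_a/\partial w=t_a(\nu)w$, where

$$t_a(\nu)=y+\varepsilon a_0+\sum_{k\in I_-}\frac{\varepsilon^2a_k}{y+\varepsilon k}+\sum_{k\in I_+}\frac{\varepsilon^2a_k}{\tilde y/\tilde c+\varepsilon k}.$$

As $\varepsilon\to0$, uniformly for $|s|\le\frac12$,

$$\varepsilon^{-1}t_a(\varepsilon s)\longrightarrow s+a_0+\sum_{k=1}^\ell\frac{a_k}{s+k}.$$

Let $\Phi_\varepsilon(a)$ list the Taylor coefficients of orders $0,\dots,\ell$ of the left side. The maps $\Phi_\varepsilon$ are affine and converge to an affine map $\Phi_0$ with $\Phi_0(a^*)=0$. This limit is invertible: a nontrivial combination of $1$ and the functions $(s+k)^{-1}$ has a nonzero numerator of degree at most $\ell$, so it cannot vanish to order $\ell+1$.

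For small $\varepsilon$, the map $\Phi_\varepsilon$ is therefore invertible. Its zero $a^\varepsilon$ tends to $a^*$, and

$$t_{a^\varepsilon}(\nu)=c_\varepsilon\nu^{\ell+1}+O(\nu^{\ell+2}),\qquad c_\varepsilon>0.\tag{10}$$

*Step 3: assembly.* Take two copies of the variables in Step 2, with parameters $a^1,a^2$. From now on, $w\in\mathbb R^2$ collects their two distinguished coordinates. Add variables $\xi,\xi'\in\mathbb R^2$. The dimension is $2\ell+6\le d_0:=2k_0+6$.

Let $V$ be the subspace on which the coordinates indexed by $I_+$ vanish in both copies. For $\beta>0$, set

$$f_1=\psi_{a^1}+\psi_{a^2}+\beta\langle w,\xi+J\xi'\rangle,\qquad f_l=\tfrac12\langle K_l\xi,\xi\rangle+\tfrac12\langle K_l\xi',\xi'\rangle\quad(l\ge2),$$

and add $\delta_V$ to $f_2$.

Let $a^1,a^2$ range over a small compact neighborhood $U$ of $a^*$. The function $f_1$ is $O(\varepsilon+\beta)$-weakly convex, so Assumption 1 holds for small $\varepsilon,\beta$. As $(\varepsilon,\beta)\to0$, the squares in $\psi_a$ force their coordinates $w_k$ to zero and all other contributions to $f_1$ vanish. Thus $\operatorname{prox}_{\tau_1f_1}$ tends to the projection onto $V$, uniformly over $U$.

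Consequently, $S$ tends to a block diagonal matrix. Two blocks equal $S_K$. Each of the other $2\ell+2$ blocks belongs to a scalar problem in which either all terms vanish, or $f_1=f_2=\delta_{\{0\}}$ and the others vanish. Both problems have a one-dimensional space of critical pairs. By (C) and continuity of eigenvalues, there is $r_0<1$ such that, for all small $\varepsilon,\beta$ and all $a^1,a^2\in U$,

$$S\text{ has exactly }2\ell+2\text{ eigenvalues of modulus greater than }r_0,\tag{11}$$

counted with multiplicity. Fix a small $\varepsilon$ for which (10) and (11) hold and $a^\varepsilon\in\operatorname{int}U$.

In the coordinates $\xi,\xi'$, the equations of Lemma 1 give $\xi=-\beta Y^{-1}w$ and $\xi'=-\beta Y^{-1}J^\top w$. By (9), the only remaining equation is $\mathcal T(\nu)w=0$, where

$$\mathcal T=\operatorname{diag}\big(t_{a^1}-\beta^2\sigma,\ t_{a^2}-\beta^2\sigma\big)-\beta^2\chi J.$$

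Hence every sufficiently small zero $\nu\ne0$ of

$$\det\mathcal T=(t_{a^1}-\beta^2\sigma)(t_{a^2}-\beta^2\sigma)+\beta^4\chi^2$$

produces an eigenvalue $1+\nu$ of $S$. On the other hand, completing squares shows that

$$\min\{\varphi:\ w\text{ fixed}\}=\tfrac12\langle\mathcal T(0)w,w\rangle.\tag{12}$$

*Step 4: placing the eigenvalues.* Let $Q(s)=\prod_{k=1}^{2\ell+2}(s+k)$ and $\Lambda=2Q(1)$. The polynomial $Q(s)-\Lambda s^{2\ell}$ is positive at $0$ and near $\pm\infty$, and negative at $\pm1$. It has at least two negative roots and, by Descartes' rule of signs, exactly two positive roots.

Its roots can therefore be divided into two conjugation-invariant groups of size $\ell+1$, each containing one positive root. When $\ell$ is odd, we first assign one negative root to each group. This yields real monic polynomials $p_1,p_2$ of degree $\ell+1$ with

$$p_1(s)p_2(s)+\Lambda s^{2\ell}=Q(s),\qquad p_1(0)<0,\quad p_2(0)<0.$$

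For small $\eta>0$, set $\beta^2=c_\varepsilon\sqrt\Lambda\,\eta/|\chi_0|$. Since $\Phi_\varepsilon$ is invertible, we can choose $a^j$, $j=1,2$, so that $t_{a^j}-\beta^2\sigma$ and $c_\varepsilon\eta^{\ell+1}p_j(\nu/\eta)$ have the same Taylor coefficients of orders $0,\dots,\ell$. These coefficients and $\beta^2$ are $O(\eta)$, so $a^j\to a^\varepsilon$ as $\eta\to0$. By (9) and (10), locally uniformly in $s$,

$$\frac{(t_{a^j}-\beta^2\sigma)(\eta s)}{c_\varepsilon\eta^{\ell+1}}\to p_j(s),\qquad\frac{\beta^2\chi(\eta s)}{c_\varepsilon\eta^{\ell+1}}\to\pm\sqrt\Lambda\,s^\ell,\qquad\frac{\det\mathcal T(\eta s)}{c_\varepsilon^2\eta^{2\ell+2}}\to Q(s).$$

For small $\eta$, the matrix $S$ thus has $2\ell+2$ distinct real eigenvalues $1-k\eta+o(\eta)$, $k=1,\dots,2\ell+2$, all in $(r_0,1)$. By (11), $r(S)<1$. Meanwhile,

$$\mathcal T(0)=c_\varepsilon\eta^{\ell+1}\operatorname{diag}\big(p_1(0),p_2(0)\big)\prec0,$$

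so $\varphi$ takes negative values on $V$ by (12).

Finally, replace $\delta_V$ by a large multiple of $\operatorname{dist}^2(\cdot,V)$. This changes $S$ arbitrarily little and leaves $\varphi$ unchanged on $V$. All terms are now quadratic forms, the origin is a strict saddle, and $r(S)<1$. The last inequality implies $r(S_\alpha)<1$ for all $\alpha\in(0,1]$. □

**Remark 1.** *The examples are robust. The tilts and shifts of Proposition 1 only add a constant to $S$, so the saddle remains globally attracting. Adding $\|x\|^4$ to $f_2$ makes $\varphi$ a coercive polynomial and preserves the Jacobian at the origin. The saddle then still attracts an open set of initial points.*

### 5.2. The classification

We say that a method *avoids strict saddles* if there is $\varepsilon_0>0$ with the following property. For every problem satisfying Assumption 1 with $\gamma\max\{\rho,L\}\le\varepsilon_0$, in any dimension, and for all but countably many $\alpha\in(0,1]$, the initial points whose $S_\alpha$-orbits converge to fixed points of strict saddles form a null set.

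**Theorem 4** (Characterization of saddle point avoidance). *A frugal method satisfying Assumption 2 avoids strict saddles if and only if it has at most one proximal step or is reciprocal.*

*In that case, for semialgebraic terms and almost every perturbation in Proposition 1, the following holds for the stepsizes and dampings above and almost every $z^0$. If $\{z^k\}$ converges, then all $x_i^k$ converge to the same strict local minimizer.*

*Proof.* Sufficiency follows from Proposition 2 together with Theorem 1 or Theorem 2. Necessity is Theorem 3. For the last assertion, a limit of $\{z^k\}$ is a fixed point, and $(x^k,u^k)$ depends continuously on $z^k$. Proposition 1 applies to the resulting critical pair, which is almost never a strict saddle. □

### 5.3. Classical methods

For the methods below, Assumption 2(1) follows by solving the fixed-point equations, and Assumption 2(2) is the convergence theorem of the cited work. We take $\gamma=1$ in the formulas. To compute $G$, substitute $z^{k+1}=\mu z^k$ and solve for $x=-Gu$. For a relaxation parameter $\lambda$, we write $s=\lambda/\nu$.

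**5.3.1. Douglas-Rachford splitting on graphs.** Consider a connected graph on $\{1,\dots,n\}$, $n\ge2$, with degrees $d_i$ and Laplacian $ZZ^\top$, where $Z\in\mathbb R^{n\times(n-1)}$. The method of [BCN24], with equal state and base graphs and $\lambda\in(0,2)$, is

$$d_ix_i+u_i=2\sum_{j<i,\ j\sim i}x_j+(Zz)_i,\qquad z^+=z-\lambda Z^\top x.$$

For $n=2$ this is DR. The matrix $G^{-1}$ has diagonal entries $(1+s)d_i$. For an edge $i<j$, its $(i,j)$ entry is $-s$ and its $(j,i)$ entry is $-(s+2)$. All other entries vanish.

Such a matrix is diagonally similar to a symmetric one exactly when *every cycle of the graph has as many ascending as descending edges*. This condition, which is Young's consistent ordering [You71], is therefore equivalent to reciprocity.

When it holds, the symmetrized matrix has entries $-\sqrt{s(s+2)}$ on the edges. For $s>0$ it is irreducible and strictly diagonally dominant, with nonpositive off-diagonal entries. Its inverse is entrywise positive, so $\mu_*=\infty$.

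Hence DR and its extensions on all trees avoid strict saddles at every stepsize allowed by Assumption 1. Damping only rescales $\lambda$, so this holds for all but countably many $\lambda\in(0,2)$. On a graph with an odd cycle, the method has attracting saddles for every ordering of the vertices.

**5.3.2. Ryu's splitting.** For $\lambda\in(0,1)$, the method of [Ryu20] is

$$x_1+u_1=z_1,\qquad x_2+u_2=x_1+z_2,\qquad x_3+u_3=x_1+x_2-z_1-z_2,$$

with $z_i^+=z_i+\lambda(x_3-x_i)$. Putting $t=s/(1+s)$, we find

$$G=\begin{pmatrix}s+1&s&s\\s+t+1&s+1&s+t\\s+2&s+1&s+1\end{pmatrix},\qquad G_{12}G_{23}G_{31}-G_{21}G_{32}G_{13}=-t.$$

The method is not reciprocal. Here $k_0=2$, so it has attracting saddles in dimension at most ten.

**5.3.3. Malitsky-Tam splitting.** In the method of [MT23], with $\lambda\in(0,1)$, the first and last steps are $x_1+u_1=z_1$ and $x_n+u_n=x_1+x_{n-1}-z_{n-1}$. The update is $z_i^+=z_i+\lambda(x_{i+1}-x_i)$. For $n\ge3$, this gives $(G^{-1})_{1n}=0$ and $(G^{-1})_{n1}=-1$. No diagonal similarity can symmetrize this matrix, so the method has attracting saddles.

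**5.3.4. Davis-Yin splitting and methods with one stored vector.** Let $m=1$, $n\ge3$ and $|P|\ge2$, as in [DY17]. Then $A=1$ and, after normalization, $G=\mathbf 1\mathbf 1^\top/\nu+D$ with $D_{ij}=b_i+b'_j$. Triangularity of $D$ forces

$$P=\{1,n\},\qquad D_{21}=\tau_1,\qquad D_{n2}=\tau_n,\qquad D_{n1}=\tau_1+\tau_n.$$

Therefore $G_{12}G_{2n}G_{n1}-G_{21}G_{n2}G_{1n}=-\tau_1\tau_n/\nu$, and $k_0=1$. Every such method has attracting saddles in dimension eight.

**5.3.5. The Condat-Vũ method.** With the identity as linear operator and $\theta\in(0,1)$, the method of [Con13; Vu13] is

$$x_1=z_1,\qquad x_2=z_1-z_2-u_1-u_2,\qquad x_3=2x_2-z_1+(z_2-u_3)/\theta,$$

with $z^+=(x_2,u_3)$. The off-diagonal entries of its transfer matrix satisfy

$$\nu G_{12}=\nu G_{23}=1,\qquad\nu G_{21}=\mu,\qquad\nu G_{13}=1/\mu,\qquad\nu G_{31}=\nu G_{32}=2\mu-1.$$

The method is reciprocal with $\mu_*=\infty$, so it avoids strict saddles at every stepsize allowed by Assumption 1.

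It uses the same evaluations as Davis-Yin splitting. Thus, for two proximal terms and one gradient term, convex convergence needs one stored vector, while saddle avoidance needs exactly two.

## 6. Concluding remarks

Among frugal methods with several proximal steps, saddle avoidance is equivalent to an algebraic symmetry of the transfer matrix. The distinction does not appear for convex problems, or for small stepsizes with a single nonsmooth term. It gives a concrete reason to prefer some splittings over others on nonconvex problems.

As in [Ate24, Theorem 4], our positive results describe the limits of convergent sequences, and convergence requires separate hypotheses. The counterexamples use large positive curvature in two proximal terms. They rule out stepsize bounds based on $\rho$ and $L$, but not bounds that use more information about a given problem. Methods with repeated evaluations, adaptive coefficients or adaptive inner stopping tests lie outside the classification.

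## Appendices

**Proof of Proposition 1.** Parametrize $\prod_i\operatorname{gph}\partial f_i$ by $\zeta_i=x_i+tu_i$ for a small $t>0$, and define

$$\Psi(\zeta)=\Big(\sum_iu_i,\ x_2-x_1,\ \dots,\ x_n-x_1\Big).$$

Critical pairs of the problem perturbed by $v$ correspond to points of $\Psi^{-1}(v)$. The proximal maps are semialgebraic, so they are all $C^1$ for $\zeta$ outside a closed null set. The Lipschitz map $\Psi$ sends this set to a null set. By Sard's theorem in equal dimensions, for almost every $v$ all critical pairs are regular and $\nabla\Psi$ is invertible at each of them.

Fix such a pair, and let $f_i$ now denote the perturbed terms. If $w\ne0$ belonged to $\ker\bar H$, then $\sum_iH_iw\in\sum_iT_i^\perp$. We could then choose $u_i\in H_iw+T_i^\perp$ with zero sum, producing a kernel vector of $\nabla\Psi$. So either the pair is a strict saddle or $\bar H$ is positive definite.

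In the second case, let $e_t$ be the sum of the Moreau envelopes, with parameter $t$, of the functions $f_i-\langle\bar u_i,\cdot\rangle$. Then $e_t\le\varphi$, $e_t(\bar x)=\varphi(\bar x)$ and $\nabla e_t(\bar x)=0$. Moreover, $e_t$ is $C^2$ near $\bar x$, with

$$\nabla^2e_t(\bar x)=\sum_i\big(H_i(I+tH_i)^{-1}\oplus t^{-1}I\big),$$

where the $i$-th summand is written on $T_i\oplus T_i^\perp$. This matrix is positive definite for small $t$. Otherwise, unit vectors on which it is nonpositive would accumulate, as $t\downarrow0$, at some $w\in\bigcap_iT_i$ with $\langle\bar Hw,w\rangle\le0$. Hence $\bar x$ is a strict local minimizer of $e_t$, and thus of $\varphi$. □

**Proof of Proposition 2.** At each point $z$ where $S$ is differentiable, $\det\nabla S_\alpha(z)$ is a polynomial in $\alpha$ of bounded degree, equal to one at $\alpha=0$. Each $z$ therefore belongs to boundedly many of the sets $\{\det\nabla S_\alpha=0\}$. Their Gaussian measures have a finite sum, so only countably many of them have positive measure. They are empty when $\alpha(1+\operatorname{Lip}S)<1$. For every nonexceptional $\alpha$, Rademacher's theorem and the area formula show that preimages of null sets under $S_\alpha$ are null.

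Let $\bar z$ be an unstable fixed point and $M=\nabla S_\alpha(\bar z)$. There are an invariant splitting $E_s\oplus E_u$ with $E_u\ne\{0\}$, numbers $1<\theta_1<\theta_2$, and norms such that $\|Mp\|\le\theta_1\|p\|$ on $E_s$ and $\|Mp\|\ge\theta_2\|p\|$ on $E_u$. On a small closed ball around $\bar z$, the map $S_\alpha-M$ is $\epsilon$-Lipschitz in the corresponding maximum norm, with $2\epsilon<\theta_2-\theta_1$.

Suppose that two distinct orbits stay in this ball and their initial difference $p$ satisfies $\|p_u\|\ge\|p_s\|$. This inequality persists, and $\|p_u\|$ grows by a factor of at least $\theta_2-\epsilon>1$ at each step, which is impossible. Thus the closed set of points whose orbits stay in the ball meets each translate of $E_u$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all unstable fixed points. An orbit converging to one of these points eventually stays in one ball. Its initial point therefore lies in a countable union of iterated preimages of null sets. □
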